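# Optimal Deterministic Matrix-Vector Complexity of Large-Scale Monotone Linear Variational Inequalities on the Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to absolute constants, how many matrix-vector products a deterministic method needs to solve a large monotone linear variational inequality on the simplex. Let the $n\times n$ matrix have entries bounded by one. Then $O(\varepsilon^{-2/3}\ln n)$ products give accuracy $\varepsilon$ on any closed convex subset of the simplex, and no product with the transpose is needed. For a symmetric matrix, $O(\min\{\varepsilon^{-1},\varepsilon^{-1/3}\ln^{2/3}n\})$ products suffice. Both bounds are optimal among deterministic methods when $\varepsilon\le 1/200$ and $n\ge\varepsilon^{-3}$. In the same range we obtain the exact order of the deterministic complexity of zero-sum matrix games, previously known only up to polylogarithmic factors. Only products are counted; auxiliary problems with known data are solved exactly.

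**Key words** linear variational inequality problem, matrix-vector product, level method, matrix game, lower bound

## 0 Introduction

Let $n\ge2$, let $\Delta_n=\{x\in\mathbf R^n\mid x\ge0,\ \sum_i x_i=1\}$, and let $S\subset\Delta_n$ be nonempty, closed and convex. With $F(x)=Hx+c$, the linear variational inequality problem asks for $x^*\in S$ satisfying

$$(x-x^*)^TF(x^*)\ge0\quad\forall x\in S.\tag{1}$$

The matrix $H$ need not be symmetric. Our standing assumption is

$$v^THv\ge0\quad\forall v\in\mathbf R^n,\qquad |H_{ij}|\le1\quad\forall i,j,\tag{2}$$

where the second condition is a normalization. The set $S$ may be, for example, a simplex with further linear constraints or a scaled product of simplices. The accuracy of $x\in S$ is measured by the usual gap functions

$$\gamma(x)=\max_{u\in S}(x-u)^TF(u),\qquad \Gamma(x)=\max_{u\in S}(x-u)^TF(x).$$

Both vanish exactly at the solutions, and $\gamma\le\Gamma$ by (2).

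He and Zhou [1] gave an alternating direction method for symmetric $H$ built from matrix-vector products and simple projections. Han and Lo [2] and Pu [3] treated nonsymmetric $H$ in the same way. Pu's method never uses $H^T$. It is tested on the simplex, with a triangular matrix whose entries are $0$, $1$ and $2$, and the reported iteration counts grow with $n$. This raises three questions. How many products does such a problem really need? Must the number grow with $n$? What does the loss of symmetry cost?

To make these precise, suppose that $S$ and $c$ are known and that $H$ is available only through products $v\mapsto Hv$, with adaptively chosen $v\in\mathbf R^n$. Let $Q(n,\varepsilon)$ be the least number of products with which a deterministic method can guarantee a point $x\in S$ with $\gamma(x)\le\varepsilon$. Let $Q_{\rm sym}(n,\varepsilon)$ be the same quantity for symmetric $H$.

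The classical bounds are $Q=O(\varepsilon^{-1}\ln n)$, by Nemirovski's prox-method [4], and $Q_{\rm sym}=O(\min\{\varepsilon^{-1},(\varepsilon^{-1}\ln n)^{1/2}\})$, by the conditional gradient and accelerated methods [5, 6]. We know of no better bounds for these two classes. Faster rates are known when the feasible set and the regularity of $F$ are measured in different norms [7], but in (2) both are measured in $\ell_1$.

More is known for zero-sum matrix games. There $H$ is skew-symmetric, so products with $H^T$ are automatically available. Lower bounds in this model were studied by Hadiji et al. [8]. Kornowski and Shamir [9] proved a deterministic lower bound of order $\varepsilon^{-2/3}$ up to logarithmic factors, and Wu and Fang [10] treated randomized methods. Karmarkar, O'Carroll and Sidford broke the $1/\varepsilon$ barrier [11] and then reached $\varepsilon^{-2/3}$ times a polylogarithm in $n$ and $1/\varepsilon$ [12]. As far as we know, none of the existing lower bounds grows with $n$ for fixed $\varepsilon$.

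In this paper we prove that, for $0<\varepsilon\le1/200$ and $n\ge\varepsilon^{-3}$,

$$Q(n,\varepsilon)=\Theta\!\left(\frac{\ln n}{\varepsilon^{2/3}}\right),\qquad Q_{\rm sym}(n,\varepsilon)=\Theta\!\left(\min\left\{\frac1\varepsilon,\ \frac{\ln^{2/3}n}{\varepsilon^{1/3}}\right\}\right),\tag{3}$$

with absolute constants. The upper bounds hold for all $n\ge2$ and $0<\varepsilon\le1$. The lower bounds hold already for $S=\Delta_n$ and $c=0$, even if products with $H^T$ are allowed. We also obtain the exact order for the two kinds of matrix games studied in [9, 12].

Several ingredients come from earlier work. The cuts, the entropy centers and the averaging are those of level methods [13–15]. The idea of learning a model of the matrix in a locally weighted Frobenius norm, so that each step either makes progress or improves the model, is from [11, 12]. The main new ingredient in the upper bounds is a single potential that is *jointly convex in the point and the model*. It removes the need to track how the local norm changes. The lower bounds use a resisting oracle and a chain of differences, as in [9, 16]. Their new ingredient is the choice of the hidden vectors, which gains the factor in $\ln n$ and loses no logarithm.

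## 1 The New Algorithms

For $u,z\in\Delta_n$ and $B\in\mathbf R^{n\times n}$, put

$$h(z)=\ln n+\sum_i z_i\ln z_i,\qquad d(u,z)=\sum_i\frac{(u_i-z_i)^2}{u_i+z_i},\qquad \|B\|_z^2=\sum_{i,j}z_iz_jB_{ij}^2,$$

with $0\ln0=0$ and $0/0=0$. Then $0\le h\le\ln n$, and $d$ is symmetric, continuous and convex. Let $\mathcal B$ be the compact convex set of all matrices satisfying (2). On $\Delta_n\times\mathcal B$ define

$$\Psi(z,B)=20h(z)+\|B\|_z^2,\qquad\text{so that}\qquad 0\le\Psi\le20\ln n+1.\tag{4}$$

**Algorithm 1** (general $H$). Set $r=(\varepsilon/40)^{1/3}$, $S_0=S$ and $\mathcal B_0=\mathcal B$. For $k=0,1,\dots$, let $(z^k,B_k)$ minimize $\Psi$ over $S_k\times\mathcal B_k$, and compute $Hz^k$. With $U_k=\{u\in S\mid d(u,z^k)\le r^2\}$, find $x^k\in U_k$ such that

$$(u-x^k)^T[F(z^k)+B_k(x^k-z^k)]\ge0\quad\forall u\in U_k.\tag{5}$$

Then compute $Hx^k$ and set

$$S_{k+1}=\{u\in S_k\mid (x^k-u)^TF(x^k)\ge\varepsilon\},\tag{6}$$

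$$\mathcal B_{k+1}=\{B\in\mathcal B_k\mid B(x^k-z^k)=H(x^k-z^k)\}.\tag{7}$$

If $S_{k+1}$ is empty, choose weights $\alpha_j\ge0$ with sum one such that

$$\sum_{j=0}^k\alpha_j(x^j-u)^TF(x^j)<\varepsilon\quad\forall u\in S,\tag{8}$$

and return $x=\sum_j\alpha_jx^j$.

Every step is well defined. The set $\mathcal B_k$ contains $H$. Problem (5) has a continuous operator and a nonempty compact convex feasible set, so it has a solution; finding one needs no further product with $H$. If $S_{k+1}$ is empty, then $\max_{u\in S}\min_j(x^j-u)^TF(x^j)<\varepsilon$, and the minimax theorem gives (8).

For symmetric $H$, problem (1) is the minimization of $f(x)=\frac12x^THx+c^Tx$ over $S$. Write $f^*$ for the minimum and put $\Lambda=2\ln n+1$.

**Algorithm 2** (symmetric $H$). Let $x$ minimize $c^Tu$ over $S$, and set $\underline f=c^Tx$ and $\overline f=\underline f+\frac12$. While $\overline f-\underline f>\varepsilon$, perform the following pass. Afterwards return $x$.

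Set $B_0=0$ and

$$\eta=\frac{\overline f-\underline f}{3},\qquad \ell=\underline f+\eta,\qquad m=\left\lceil\min\left\{\frac2\eta,\ \Big(\frac{128\Lambda^2}{\eta}\Big)^{1/3}\right\}\right\rceil .$$

For $k=0,1,\dots,2m+1$, define

$$S_k=\{u\in S\mid \tfrac12u^TB_ku+c^Tu\le\ell\},\qquad \Psi_k(z)=2h(z)+\sum_i z_i(B_k)_{ii}.$$

If $S_k$ is empty, set $\underline f=\ell$ and end the pass. Otherwise let $z^k$ minimize $\Psi_k$ over $S_k$. If $k\le2m$, compute $Hz^k$ and set

$$e_k=(z^k)^T(H-B_k)z^k,\qquad g^k=\frac{(H-B_k)z^k}{\sqrt{e_k}},\qquad B_{k+1}=B_k+g^k(g^k)^T,\tag{9}$$

with $g^k=0$ if $e_k=0$. This is the symmetric rank-one update. If no $S_k$ was empty, let $k_1<\dots<k_m$ index the $m$ smallest of $e_1,\dots,e_{2m}$, and set

$$x=\frac{2}{m(m+1)}\sum_{j=1}^m j\,z^{k_j},\qquad \overline f=\ell+\eta.\tag{10}$$

The analysis of both algorithms rests on two lemmas.

**Lemma 1** Let $(z,B)$ minimize $\Psi$ over a convex subset of $\Delta_n\times\mathcal B$, and let $(z^+,B^+)$ belong to that subset. Then

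$$\Psi(z^+,B^+)-\Psi(z,B)\ge d(z^+,z)+\tfrac14\|B^+-B\|_z^2.\tag{11}$$

Likewise, if $z$ minimizes $2h$ plus a linear function over a convex subset of $\Delta_n$, the value at any $z^+$ in that subset exceeds the minimum by at least $d(z^+,z)$.

**Proof** Put $\delta=z^+-z$ and $E=B^+-B$, and discard the indices with $z_i=z_i^+=0$. For $0<s<1$ let $y=z+s\delta>0$, $C=B+sE$ and $\omega(s)=\Psi(y,C)$. With $\chi=\sum_i\delta_i^2/y_i$,

$$\omega''(s)=20\chi+\sum_{i,j}\left[2\delta_i\delta_jC_{ij}^2+4(\delta_iy_j+y_i\delta_j)C_{ij}E_{ij}+2y_iy_jE_{ij}^2\right].$$

We have $|C_{ij}|\le1$, and $\|\delta\|_1^2\le\chi$ by the Cauchy–Schwarz inequality. So the first terms in the bracket sum to at least $-2\chi$. For the middle terms, use

$$4|\delta_iy_jE_{ij}|\le8\frac{\delta_i^2}{y_i}y_j+\frac12y_iy_jE_{ij}^2$$

and the analogous bound for $4|y_i\delta_jE_{ij}|$. These terms sum to at least $-16\chi-\|E\|_y^2$. Since $(1-s)z\le y\le z+z^+$, we get

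$$\omega''(s)\ge2\chi+\|E\|_y^2\ge2d(z^+,z)+(1-s)^2\|E\|_z^2 .$$

Thus $\omega$ is convex and continuous on $[0,1]$, with its minimum at $0$. Hence $\omega'\ge0$ on $(0,1)$, and $\omega(1)-\omega(0)\ge\int_0^1(1-s)\omega''(s)\,ds$. This gives (11). For the second statement the second derivative is $2\chi$, and the same argument applies. ∎

**Lemma 2** For $u,z\in\Delta_n$ one can write $u-z=p+q$, where $p_i=0$ whenever $z_i=0$, $q\ge0$, $u\le3z+q$, and

$$\sum_i\frac{p_i^2}{z_i}\le4d(u,z),\qquad \|q\|_1\le2d(u,z),\qquad \|p\|_1\le\|u-z\|_1\le\sqrt{2d(u,z)}.$$

**Proof** Let $p$ be the part of $u-z$ on the indices with $u_i\le3z_i$, and let $q$ be the rest. On the first set of indices, $u_i+z_i\le4z_i$. On the second, $u_i-z_i>(u_i+z_i)/2$. These give the first two bounds. The last follows from the Cauchy–Schwarz inequality. ∎

## 2 Global Convergence

We first show that each iteration of Algorithm 1 raises the potential by a fixed amount.

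**Theorem 1** Assume (2). If $S_{k+1}$ is nonempty in Algorithm 1, then

$$\Psi(z^{k+1},B_{k+1})>\Psi(z^k,B_k)+r^2.\tag{12}$$

**Proof** Write $z=z^k$, $z^+=z^{k+1}$, $x=x^k$ and $E=B_{k+1}-B_k$, and suppose that (12) fails. The sets $S_k\times\mathcal B_k$ are nested, so Lemma 1 gives $z^+\in U_k$ and $\|E\|_z\le2r$. Also $|E_{ij}|\le2$.

For any $u\in U_k$, split $u-z=p+q$ and $x-z=p'+q'$ by Lemma 2. The Cauchy–Schwarz inequality gives $|p^TEp'|\le(2r)^2\|E\|_z\le8r^3$. Therefore

$$|(u-z)^TE(x-z)|\le|p^TEp'|+2\|p\|_1\|q'\|_1+2\|q\|_1\|x-z\|_1\le(8+8\sqrt2)r^3<20r^3 .$$

Applying this with $u=x$ and with $u=z^+$, we obtain

$$(x-z^+)^TE(x-z)<40r^3=\varepsilon .$$

By (7), $F(x)=F(z)+B_k(x-z)+E(x-z)$. Taking $u=z^+$ in (5) now yields

$$(x-z^+)^TF(x)\le(x-z^+)^TE(x-z)<\varepsilon .$$

This contradicts $z^+\in S_{k+1}$. ∎

**Theorem 2** Assume (2) and let $\varepsilon>0$. Algorithm 1 returns $x\in S$ with $\gamma(x)\le\Gamma(x)\le\varepsilon$ after at most

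$$2+24(20\ln n+1)\,\varepsilon^{-2/3}$$

products with $H$.

**Proof** By (4) and Theorem 1, there are at most $1+(20\ln n+1)/r^2$ iterations. Each uses two products, and $40^{2/3}<12$. By (2), the function $x\mapsto(x-u)^TF(x)$ is convex for each $u$. Hence (8) implies $\Gamma(x)\le\varepsilon$. ∎

**Theorem 3** Assume (2), let $H$ be symmetric, and let $0<\varepsilon\le1$. Algorithm 2 returns $x\in S$ with $\gamma(x)\le f(x)-f^*\le\varepsilon$ after $O(\min\{\varepsilon^{-1},\varepsilon^{-1/3}\ln^{2/3}n\})$ products with $H$.

**Proof** The inequality $\gamma(x)\le f(x)-f^*$ follows from convexity. Initially $\underline f\le f^*\le f(x)\le\overline f$. We show that each pass preserves this.

Put $E_k=H-B_k$. By induction, (9) and the Cauchy–Schwarz inequality give $0\preceq E_{k+1}\preceq E_k$ and $E_{k+1}z^k=0$. Consequently

$$E_kz^j=0\quad(j<k).\tag{13}$$

It also follows that the sets $S_k$ are convex and nested, that $|g_i^k|\le1$, and that $0\le\Psi_k\le\Lambda$. Since $B_k\preceq H$, an empty $S_k$ implies $f^*>\ell$. This justifies the update of $\underline f$.

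Suppose now that no $S_k$ is empty. Let $D_k=\Psi_{k+1}(z^{k+1})-\Psi_k(z^k)$. By Lemma 1,

$$D_k\ge d(z^{k+1},z^k)+\sum_i z_i^{k+1}(g_i^k)^2,\qquad \sum_{k=0}^{2m}D_k\le\Lambda .$$

Lemma 2 with $(u,z)=(z^k,z^{k+1})$ gives

$$\sum_i z_i^k(g_i^k)^2\le3\sum_i z_i^{k+1}(g_i^k)^2+2d(z^k,z^{k+1})\le3D_k .$$

For $k\ge1$, (13) shows that $\sqrt{e_k}=(g^k)^T(z^k-z^{k-1})$. Lemma 2 with $(u,z)=(z^{k-1},z^k)$ then gives

$$\sqrt{e_k}\le\sqrt{3D_k}\,\sqrt{4D_{k-1}}+2D_{k-1}\le4(D_{k-1}+D_k).$$

Hence $\sum_{k=1}^{2m}\sqrt{e_k}\le8\Lambda$. Also $e_k\le(z^k)^THz^k\le1$. The selected indices therefore satisfy

$$e_{k_j}\le\bar e:=\min\{1,\ 64\Lambda^2/m^2\}.$$

Let $\beta_j=2/(j+1)$, $y^1=z^{k_1}$ and $y^j=(1-\beta_j)y^{j-1}+\beta_jz^{k_j}$. Then $y^m$ is the point in (10). For $k=k_j$, the function $f(u)-\frac12u^TE_ku$ is convex, is at most $f(u)$, and is at most $\ell$ at $z^k$. By (13), $(y^j)^TE_ky^j=\beta_j^2e_k$. Thus

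$$f(y^j)-\ell\le(1-\beta_j)\big(f(y^{j-1})-\ell\big)+\tfrac12\beta_j^2\bar e,$$

where the first term is absent for $j=1$. Multiplying by $j(j+1)$ and summing gives $f(y^m)-\ell\le2\bar e/(m+1)\le\eta$. This justifies the update of $\overline f$.

Each pass multiplies $\overline f-\underline f$ by $2/3$ and uses at most $2m+1$ products. The values of $\eta$ form a geometric sequence in $(\varepsilon/3,1/6]$. Summing over the passes gives the stated bound. ∎

## 3 Lower Bounds

Fix positive integers $T$ and $L$, and put $K=TL$. We build the test matrices while the method is running. We repeatedly use a standard fact, familiar from discrepancy theory [17]: if the cube $[-1,1]^N$ is cut by $t$ homogeneous linear equations, then a vertex of the resulting polytope has at most $t$ coordinates different from $\pm1$. We write $\mathbf 1$ for the all-ones vector.

**Lemma 3** Let $n_1\ge4^LT^2$, and let $v^1,\dots,v^K\in\mathbf R^{n_1}$ arrive one at a time. On seeing $v^k$, one can choose the row $G_k$ of a matrix $G\in\mathbf R^{K\times n_1}$ so that:

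(i) $G_kv^s=0$ for $k>s$;

(ii) every column of $G$ has $\ell_1$ norm at most one;

(iii) $Gu=0$ for some $u\in\Delta_{n_1}$;

(iv) $\mathbf 1^TGv^K=\mathbf 1^Tv^K/(5T)$.

**Proof** Take $T$ disjoint blocks of indices, each of size $4^LT\ge2^L(K+1)$. Spend $L$ consecutive steps on each block, keeping a set $P$ that starts as the whole block.

At step $k$, let $\varphi_k$ be a vertex of the polytope of vectors that are supported in $P$, have entries in $[-1,1]$, and are orthogonal to $v^1,\dots,v^k$. After a change of sign if necessary, at least $(|P|-K)/2$ of its entries equal $1$. Replace $P$ by the set of indices where $\varphi_k$ equals $1$.

The number $|P|+K$ is at most halved in a step, so $P$ is still nonempty after $L$ steps. Choose one index from the final set of each block, and let $u$ put mass $1/T$ on each chosen index. With $\varphi_0=\mathbf 1/T$, we have $\varphi_k^Tu=1/T$ for $0\le k\le K$.

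Set $G_k=(\varphi_{k-1}-\varphi_k)^T/5$. Then (i) and (iii) are immediate, and (iv) follows by telescoping. For a fixed index, the successive entries of $\varphi_0,\dots,\varphi_K$ have the form

$$1/T,\ \ 0,\dots,0,\ \ 1,\dots,1,\ \ t,\ \ 0,\dots,0\qquad(|t|\le1),$$

where some groups may be absent. The total variation of this sequence is at most $5$, which proves (ii). ∎

**Lemma 4** Let $n_2\ge33^LT$, and let $w^1,\dots,w^K\in\mathbf R^{n_2}$ arrive one at a time. On seeing $w^k$, one can choose $\psi_k\in[-1,1]^{n_2}$ orthogonal to $w^1,\dots,w^k$, in such a way that some $\rho\in\Delta_{n_2}$ satisfies

$$\rho^T\psi_k=\theta:=\frac1{2\sqrt T}\qquad(k=1,\dots,K).$$

**Proof** Starting from $\rho^0=\mathbf 1/n_2$, we construct $\rho^k\in\Delta_{n_2}$ with

$$(\rho^k)^T\psi_s=\theta\quad(s\le k),\qquad \|\rho^k\|_2^2\le e^{k/T}/n_2.\tag{14}$$

Write $y=\rho^{k-1}$, and let $\circ$ denote the componentwise product. Let $\psi_k$ be a vertex of the section of the cube orthogonal to

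$$w^1,\dots,w^k,\qquad y,\qquad y\circ y,\qquad y\circ\psi_1,\dots,y\circ\psi_{k-1}.$$

At most $2k+1\le3K$ of its entries differ from $\pm1$. Their total $y$-mass is at most $(3Ke^L/n_2)^{1/2}\le1/2$, because $12Le^L\le33^L$. Hence $\sigma=y^T(\psi_k\circ\psi_k)\ge1/2$, and $t=\theta/\sigma\le T^{-1/2}\le1$.

Put $\rho^k=y\circ(\mathbf 1+t\psi_k)\ge0$. Orthogonality to $y$ gives $\rho^k\in\Delta_{n_2}$ and $(\rho^k)^T\psi_k=t\sigma=\theta$. Orthogonality to the vectors $y\circ\psi_s$ preserves the earlier equations in (14). Orthogonality to $y\circ y$ gives $\|\rho^k\|_2^2\le(1+1/T)\|y\|_2^2$. So (14) holds, and we take $\rho=\rho^K$. ∎

**Theorem 4** Let $0<\varepsilon\le1/200$, $n\ge\varepsilon^{-3}$, $S=\Delta_n$ and $c=0$. Consider deterministic methods that return a point $\hat x\in S$ with $\gamma(\hat x)\le\varepsilon$.

(a) A method that does so for all skew-symmetric $H$ satisfying (2) needs at least $\varepsilon^{-2/3}\ln n/720$ products in the worst case.

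(b) A method that does so for all symmetric $H$ satisfying (2) needs $\Omega(\min\{\varepsilon^{-1},\varepsilon^{-1/3}\ln^{2/3}n\})$ products in the worst case.

Together with Theorems 2 and 3, this proves (3).

**Proof** In each case we show that $K-1$ products do not suffice. Adding zero queries if necessary, we may suppose that exactly $K-1$ are made. We treat the output as the $K$th query.

(a) Take

$$L=\lfloor(\ln n)/15\rfloor,\qquad T=\lfloor(40\varepsilon)^{-2/3}\rfloor,\qquad n_1=4^LT^2,\qquad n_2=33^LT .$$

Then $L,T\ge1$ and $n_1n_2=132^LT^3\le n^{1/3}\varepsilon^{-2}\le n$. Duplicating an index of $H$ merely splits one coordinate into two and preserves the gap of the merged point. It is therefore enough to work in dimension $n_1n_2$.

Regard $X\in\mathbf R^{n_1n_2}$ as an array with marginal sums $X'\in\mathbf R^{n_1}$ and $X''\in\mathbf R^{n_2}$. Feed the marginals $v^s,w^s$ of the $s$th query to Lemmas 3 and 4, and define

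$$A=\sum_{k=1}^K\psi_kG_k,\qquad X^THW=\tfrac12\left[(W'')^TAX'-(X'')^TAW'\right].\tag{15}$$

By Lemma 3(ii), $|A_{ij}|\le1$. So $H$ is skew-symmetric and satisfies (2).

The answer to the $s$th query is determined by $Av^s$ and $A^Tw^s$. The terms of $A$ with $k>s$ contribute to neither. Thus each answer can be given when it is requested, and the final matrix reproduces all the answers. Being deterministic, the method makes the same queries and returns the same output when run on this matrix.

For the output $\hat X$ we have $v^K=\hat X'\in\Delta_{n_1}$. The two lemmas give

$$Au=0,\qquad \rho^TAv^K=\theta\,\mathbf 1^TGv^K=\frac1{10T^{3/2}}.\tag{16}$$

Let $W$ be the product distribution with marginals $u$ and $\rho$. Then

$$\gamma(\hat X)\ge\hat X^THW=\frac1{20T^{3/2}}\ge2\varepsilon .$$

So at least $K=TL\ge\frac1{60}(40\varepsilon)^{-2/3}\ln n$ products are needed, which proves (a).

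(b) Take

$$L=\min\{\lfloor(\ln n)/15\rfloor,\ \lfloor1/(200\varepsilon)\rfloor\},\qquad T=\lfloor(200\varepsilon L)^{-1/3}\rfloor.\tag{17}$$

Then $L,T\ge1$ and $4^LT^2\le n^{1/3}\varepsilon^{-2/3}\le n$. Apply Lemma 3 to the queries with $n_1=n$, and let $H=G^TG$. This matrix satisfies (2) by (ii). By (i), the answer $Hv^s$ depends only on $G_1,\dots,G_s$, so the answers are again consistent.

By (iv) and the Cauchy–Schwarz inequality,

$$\|G\hat x\|_2^2\ge\frac1{25T^2K}=\frac1{25T^3L}.\tag{18}$$

Use the point $(\hat x+u)/2$ in the definition of $\gamma$. Since $Gu=0$, we obtain $\gamma(\hat x)\ge\frac14\|G\hat x\|_2^2\ge2\varepsilon$. So at least $K\ge\frac12(L^2/(200\varepsilon))^{1/3}$ products are needed. As $L\ge\frac12\min\{(\ln n)/15,\ 1/(200\varepsilon)\}$, this proves (b). ∎

In both constructions $H^T=\pm H$, so products with the transpose would not help. The same arguments apply to matrix games.

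**Corollary** Let $A\in\mathbf R^{n\times n}$ be available through products with $A$ and $A^T$. We seek $x\in\Delta_n$ and $y\in Y$ with

$$\max_{y'\in Y}(y')^TAx-\min_{x'\in\Delta_n}y^TAx'\le\varepsilon .$$

For $0<\varepsilon\le1/200$ and $n\ge\varepsilon^{-3}$, the optimal worst-case number of products for deterministic methods is

(a) $\Theta(\varepsilon^{-2/3}\ln n)$, if $Y=\Delta_n$ and $|A_{ij}|\le1$;

(b) $\Theta(\min\{\varepsilon^{-2},(\varepsilon^{-1}\ln n)^{2/3}\})$, if $Y$ is the Euclidean unit ball and the columns of $A$ lie in $Y$.

**Proof** (a) Apply Theorem 2 with

$$S=\tfrac12(\Delta_n\times\Delta_n)\subset\Delta_{2n},\qquad H=\begin{pmatrix}0&A^T\\-A&0\end{pmatrix},\qquad c=0 .$$

Here $\Gamma$ is one quarter of the duality gap. For the lower bound, use the matrix $A$ of (15), with the same $T$ and $L$ and with $n_1=n_2=n$. By (16), the duality gap of the output is at least $4\varepsilon$.

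(b) Run Algorithm 2 with $H=A^TA$, $c=0$, $S=\Delta_n$ and accuracy $\varepsilon^2/2$. At the end, $\|Ax\|_2^2\le2\overline f$. If $\underline f=0$, take $y=0$.

Otherwise $\underline f$ was set when some $S_k$ was empty. In that pass, (9) gives $B_k=A^T\Pi A$, where $\Pi$ is the orthogonal projector onto the span of $Az^0,\dots,Az^{k-1}$. The matrix $\Pi A$ is known from the products already made. The point $w$ of least norm in $\Pi A\Delta_n$ satisfies $\|w\|_2^2>2\underline f$. For $y=w/\|w\|_2$ and every $x'\in\Delta_n$,

$$y^TAx'=y^T\Pi Ax'\ge\|w\|_2 .$$

In either case the duality gap is at most $(2\overline f)^{1/2}-(2\underline f)^{1/2}\le\varepsilon$.

For the lower bound, use (17) with $\varepsilon^2$ in place of $\varepsilon$. Then $2K\le4^LT^2\le n^{1/3}\varepsilon^{-4/3}\le n$. Let $A=\sum_k\psi_kG_k$, where $G$ comes from Lemma 3 and $\psi_k$ is now a unit vector orthogonal to the earlier $\psi_s$ and to the first $k$ vectors submitted to $A^T$. The columns of $A$ lie in $Y$, and the answers are consistent as before. Since $Au=0$, (18) shows that the duality gap is at least $\|A\hat x\|_2=\|G\hat x\|_2\ge\sqrt8\,\varepsilon$. ∎

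## 4 Conclusion

For $\varepsilon\le1/200$ and $n\ge\varepsilon^{-3}$, we have found the number of matrix-vector products that deterministic methods need for monotone linear variational inequalities on the simplex, up to absolute constants. In the general case this number grows like $\ln n$. Skew-symmetric problems are already the hardest, and access to $H^T$ does not change the order. Symmetry lowers the exponent of $1/\varepsilon$ from $2/3$ to $1/3$. The latter exponent depends on linearity: for general smooth convex functions in the same geometry and in high dimension, the exponent $1/2$ cannot be improved [18].

The algorithms save products at the price of expensive auxiliary problems, and we make no claim about running time. Two questions remain open here: whether the same counts can be reached with iterations as cheap as those of [1–3], and whether randomization can improve the dependence on $n$.
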